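\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Tit-for-tat dynamics and the price of barter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much growth a production market loses when its players trade without money. The players form a connected, non-bipartite, undirected graph, and each makes one good from the goods of its neighbors. Under tit-for-tat, every supplier is repaid its marginal contribution in kind.

For a class of concave production functions that includes CES functions with any finite elasticities $\sigma_i\ge1$, we prove that tit-for-tat converges to a unique balanced growth path. For a common elasticity $\sigma>1/2$ we compute this path. Its log growth rate falls short of the von Neumann optimum by $1/(2\sigma-1)$ times a R\'enyi divergence between the optimal input-output matrix and its time reversal.

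Other forms of barter face the same loss. Consider a local rule with compact memory and continuous, scale-free updates. If it is efficient whenever wants coincide bilaterally, then in every market of these classes it follows the tit-for-tat path from some initial state. If the graph has a cycle of length at least three, then no local rule of this form, efficient or not, guarantees growth from all initial states whenever growth is possible.

Finally, $\sigma=1/2$ is a sharp threshold. Above it, tit-for-tat with enough multiplicative damping converges from every positive start. Below it, on any graph with such a cycle, all fortunes vanish doubly exponentially from almost every start, for every fixed amount of multiplicative damping.
\end{abstract}

\section{Introduction}

Tit-for-tat sustains cooperation without contracts: each agent treats a partner the way that partner last treated it \cite{Axelrod}. In a market it becomes a barter protocol, in which a producer divides its output among its suppliers according to what they contributed. The protocol needs neither prices nor any knowledge of the rest of the economy.

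Br\^anzei \cite{Branzei} analyzed this protocol in a version of von Neumann's expanding economy \cite{vN} with linear production. She showed that each player grows at the rate of its best cycle of length at most two. In the same model, trading with money by proportional response attains the rate of the best cycle of any length \cite{BMN}. Her paper proposes linear production as a step towards concave production, and asks whether other local rules can cooperate more efficiently without money.

Behind these results is an old question \cite{Jevons}: what does an economy lose by relying on barter? Linear production gives a special answer, since a player with perfectly substitutable inputs can drop all partners but one. With concave production a player may need all of its suppliers, and the fortunes are then coupled across the whole network.

We answer the question for production with a common constant elasticity of substitution (CES) $\sigma>1/2$. Let $g$ be the growth factor on the balanced path of tit-for-tat and $g^*$ the best factor available to a central planner. Let $P$ be the matrix of input shares on the planner's path, viewed as a Markov chain, and $\widehat P$ its time reversal. Then
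\[
\log\frac{g^*}{g}=\frac{1}{2\sigma-1}\,D_{\sigma/(2\sigma-1)}\bigl(P\,\|\,\widehat P\bigr),
\]
where $D$ is the R\'enyi divergence rate. We call this quantity the \emph{price of barter}. For Cobb--Douglas production it is the entropy production of the chain $P$. It is zero exactly when every two players exchange equal values at the optimum, a network form of Jevons's double coincidence of wants.

Two further results explain the scope of the formula. The first is that the loss extends to other rules without money that have compact memory and continuous, scale-free updates. If such a rule is efficient when wants coincide, then it incurs the same loss from some initial state. For $\sigma\ge1$ tit-for-tat converges from every positive start, so its guarantee is the best among these rules in each individual market.

The second concerns volatility. When $\sigma<1$ the inputs are complements, and the balanced path can be unstable. Multiplicative damping restores global convergence in all our networks when $\sigma>1/2$. When $\sigma<1/2$ and the graph has a cycle of length at least three, the damped market collapses from almost every start, however productive it is.

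\paragraph{Roadmap to the paper.} Section~\ref{sec:model} gives the model and the theorems, and Section~\ref{sec:related} reviews earlier work. Tit-for-tat is analyzed in Section~\ref{sec:tft}, general barter rules in Section~\ref{sec:rules}, and damping in Section~\ref{sec:damped}. Section~\ref{sec:discussion} lists open questions. The appendices hold the proofs deferred from Section~\ref{sec:damped}.

\section{Model and Results}\label{sec:model}

The players $[n]$, with $n\ge2$, are the vertices of an undirected graph $G$, which may have self loops. Throughout, $G$ is connected and not bipartite. Thus there is an integer $m$ such that any two players are joined by a walk of length exactly $m$. Let $N_i$ be the set of neighbors of $i$ and $E=\{(i,j):j\in N_i\}$. A \emph{long cycle} is a cycle through at least three distinct players.

Player $i$ turns a bundle $z\in\R_{\ge0}^{N_i}$ into $p_i(z)\ge0$ units of good $i$. The function $p_i$ is continuous, concave and homogeneous of degree one. On positive bundles it has continuous, positive partial derivatives. The \emph{contribution} and the \emph{share} of good $j$ are
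\[
R_{i,j}(z)=z_j\,\partial_jp_i(z),\qquad s_{i,j}(z)=R_{i,j}(z)/p_i(z).
\]
The shares sum to one by Euler's identity.

\paragraph{Tit-for-tat dynamic.} When production is linear, the following is the dynamic of \cite{Branzei}.

\begin{definition}[Tit-for-tat dynamic]\label{def:tft}
In round $t$, player $i$ holds a fortune $x_i(t)$ of good $i$ and a probability vector $y_i(t)$ on $N_i$. The round has three steps.
\begin{itemize}
\item \textbf{Exchange.} Player $i$ receives $w_{i,j}(t)=y_{j,i}(t)\,x_j(t)$ units from each neighbor $j$.
\item \textbf{Production.} Its fortune becomes $x_i(t+1)=p_i(w_i(t))$.
\item \textbf{Strategy update.} Its fractions become $y_{i,j}(t+1)=s_{i,j}(w_i(t))$.
\end{itemize}
\end{definition}

\paragraph{Initial conditions.} Initial configurations are always positive: $x_i(0)>0$ for all $i$, and $y_{i,j}(0)>0$ on $E$. ``Almost every'' refers to Lebesgue measure on these configurations.

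\paragraph{Production functions.} A \emph{CES market} with elasticity $\sigma\in(0,\infty)$ has
\[
p_i(z)=\Bigl(\sum_{j\in N_i}(v_{i,j}z_j)^\rho\Bigr)^{1/\rho},\qquad \rho=1-1/\sigma,
\]
where $v_{i,j}>0$ on $E$. The case $\sigma=1$ means Cobb--Douglas production $p_i(z)=A_i\prod_jz_j^{P_{i,j}}$, with positive exponents summing to one. Linear production is the limit $\sigma\to\infty$.

A market has \emph{increasing contributions} if every $R_{i,j}$ is strictly increasing and unbounded in each coordinate. This class allows CES functions with player-specific elasticities $\sigma_i\in[1,\infty)$, sums of such functions, and such sums plus a linear function. Purely linear production with several inputs is in neither class.

\paragraph{Notation.} Let $X(t)=\sum_ix_i(t)$. The \emph{optimal growth factor} $g^*$ is the supremum of $\limsup_tX(t)^{1/t}$ over all sequences of fractions. Matrices are zero outside $E$, and $\lmax$ denotes the Perron root. A \emph{fraction matrix} $S$ is a stochastic matrix that is positive on $E$. If $\pi$ is its stationary distribution, its \emph{time reversal} is $\widehat S_{i,j}=\pi_jS_{j,i}/\pi_i$. The R\'enyi divergence rate of order $\theta$ \cite{RAC} is
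\[
D_\theta(S\|\widehat S)=\frac{\log\lmax\bigl[S_{i,j}^{\theta}\widehat S_{i,j}^{\,1-\theta}\bigr]}{\theta-1}\quad(\theta\ne1),\qquad
D_1(S\|\widehat S)=\sum_{(i,j)\in E}\pi_iS_{i,j}\log\frac{S_{i,j}}{\widehat S_{i,j}}.
\]

\paragraph{Balanced paths.} A \emph{balanced path} $(\bar x,\bar y,g)$ consists of a positive vector $\bar x$, a fraction matrix $\bar y$ and a number $g$ such that $p_i(\bar w_i)=g\bar x_i$ for all $i$, where $\bar w_{i,j}=\bar y_{j,i}\bar x_j$. We identify paths that differ by a scaling of $\bar x$. The \emph{share matrix} of the path is $S_{i,j}=s_{i,j}(\bar w_i)$. The path is
\begin{itemize}
\item a \emph{barter path} if $\bar y=S$, so that it is a trajectory of tit-for-tat;
\item a \emph{von Neumann path} if $\bar y=\widehat S$. By Lemma~\ref{lem:prices}, these are exactly the balanced paths with $g=g^*$.
\end{itemize}
A market is \emph{reversible} if some path is of both kinds. On such a path, any two neighbors exchange equal values at the prices of Lemma~\ref{lem:prices}. A trajectory \emph{converges} to a path if $y(t)\to\bar y$ and $x(t)/g^t$ tends to a positive multiple of $\bar x$.

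\begin{theorem}[Convergence]\label{thm:conv}
A market with increasing contributions has a unique barter path, and tit-for-tat converges to it from every initial configuration. Its growth factor satisfies $g\le g^*$, with equality if and only if the market is reversible.
\end{theorem}

In particular, all players grow at the same rate, in contrast with the linear case.

\begin{theorem}[The price of barter]\label{thm:price}
A CES market with elasticity $\sigma>1/2$ has a unique barter path and a unique von Neumann path. Let $g$ be the growth factor of the first, $P$ the share matrix of the second, and $\theta=\sigma/(2\sigma-1)$. Then
\[
\log\frac{g^*}{g}=\frac{D_\theta(P\|\widehat P)}{2\sigma-1}.
\]
For $\sigma\ne1$, the two factors are given by
\[
g^{\sigma-1}=\lmax\Bigl[\bigl(v_{i,j}^{\theta}\,v_{j,i}^{1-\theta}\bigr)^{\sigma-1}\Bigr],\qquad
(g^*)^{\sigma-1}=\lmax\bigl[v_{i,j}^{\sigma-1}\bigr].
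\]
\end{theorem}

Thus barter grows as fast as a planner would in a market where each coefficient is blended with its opposite. As $\sigma\to\infty$ we have $\theta\to1/2$ and $g\to\max_{i,j}\sqrt{v_{i,j}v_{j,i}}$, the rate of the fastest player in \cite{Branzei}.

For an example, take a triangle with $\sigma=2$, $v_{i,i+1}=1$ and $v_{i+1,i}=1/8$. Then $g^*=9/8$ and $g=3/4$. A planner can make every fortune grow, while under tit-for-tat they all vanish.

\paragraph{General barter rules.} We next allow the players to keep records, to randomize, and to react to deliveries in other ways.

\begin{definition}[Barter rule]\label{def:rule}
A barter rule gives player $i$ a compact metric space $M_i$ of memory states, a continuous map $Y_i$ from $M_i$ to probability vectors on $N_i$, and a measurable update map $\Psi_i$. Exchange and production are as in Definition~\ref{def:tft}, and
\[
y_i(t)=Y_i(\mu_i(t)),\qquad o_i(t)=\frac{w_i(t)}{x_i(t)},\qquad \mu_i(t+1)=\Psi_i\bigl(\mu_i(t),o_i(t),\omega(t)\bigr).
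\]
The state is unchanged if $x_i(t)=0$. The seeds $\omega(t)$ are i.i.d., have a fixed distribution, and may be shared by the players. For each seed, $\Psi_i$ is continuous on $M_i\times\R_{>0}^{N_i}$. The triple $(M_i,Y_i,\Psi_i)$ may depend arbitrarily on $G$, $i$ and $p_i$, but not on the other production functions.
\end{definition}

The observation $o_i(t)$ is scale-free: a player measures its deliveries against its own fortune. An initial configuration now includes the memory states. Tit-for-tat and its damped version in \cite{Branzei} are barter rules.

A rule is \emph{efficient} in a market if, from at least one initial configuration, $\limsup_tX(t)^{1/t}=g^*$ with positive probability. Following \cite{BMN}, a rule is \emph{universal} for a class if, in each market of the class with $g^*>1$, we have $X(t)\to\infty$ almost surely from every initial configuration.

\begin{theorem}[Limits of barter]\label{thm:rules}
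Fix $G$. Let $\mathcal C$ be either the class of markets with increasing contributions or the class of CES markets with a given elasticity.
\begin{itemize}
\item[(a)] Suppose a barter rule is efficient in all reversible markets of $\mathcal C$. Then for every market of $\mathcal C$ and every barter path of that market, there is an initial configuration from which the rule almost surely follows the path forever.
\item[(b)] If $G$ has a long cycle, then no barter rule is universal for $\mathcal C$.
\end{itemize}
\end{theorem}

For increasing contributions, Theorems~\ref{thm:conv} and~\ref{thm:rules}(a) match. Tit-for-tat guarantees the factor $g$ from every initial configuration. No barter rule that is efficient in the reversible markets guarantees more, even in a single market. With money, $g^*$ can be guaranteed in CES markets with $\sigma\ge1$ (Remark~\ref{rem:money}).

\paragraph{Damped tit-for-tat.} We damp the update multiplicatively, with a weight $\epsilon_t\in(0,1]$ common to all players:
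\begin{equation}\label{eq:damped}
y_{i,j}(t+1)=\frac{y_{i,j}(t)^{1-\epsilon_t}\,s_{i,j}(w_i(t))^{\epsilon_t}}{\sum_{k\in N_i}y_{i,k}(t)^{1-\epsilon_t}\,s_{i,k}(w_i(t))^{\epsilon_t}}.
\end{equation}
This is a multiplicative weights rule. It uses a geometric average where \cite{Branzei} uses an arithmetic one, and $\epsilon_t=1$ gives Definition~\ref{def:tft}.

\begin{theorem}[A sharp threshold]\label{thm:threshold}
Consider a CES market with elasticity $\sigma$ under the update \eqref{eq:damped}, where either $\epsilon_t=1/\sqrt{t+1}$ or $\epsilon_t=\epsilon$ is constant.
\begin{itemize}
\item[(a)] Suppose $\sigma>1/2$ or $G$ has no long cycle. Then the dynamic converges to the unique barter path from every initial configuration. In the constant case we require $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on the market.
\item[(b)] Suppose $\sigma<1/2$ and $G$ has a long cycle. Then $X(t)^{1/t}\to0$ from almost every initial configuration. In the constant case, for any $\epsilon\in(0,1]$, there is $\lambda>1$ such that these trajectories eventually satisfy $X(t)\le\exp(-\lambda^t)$.
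\item[(c)] Suppose $\sigma=1/2$ and the market is not reversible. Then $X(t)^{1/t}\to0$ from every initial configuration.
\end{itemize}
\end{theorem}

Damping cannot be dropped from (a) for any $\sigma\in(1/2,1)$; see Proposition~\ref{prop:ellipse}.

\section{Related Work}\label{sec:related}

The closest work is \cite{Branzei}, which solves tit-for-tat for linear production and gives a lower bound on growth under arithmetic damping. Br\^anzei, Mehta and Nisan \cite{BMN} defined universal mechanisms and proved that proportional response with money is universal for linear production. They asked which other rules perform as well, and what happens for wider classes of production functions.

In exchange markets, tit-for-tat was analyzed by Wu and Zhang \cite{WZ}, who proved convergence when each good has a common value. It can cycle for general linear valuations \cite{BDR}. Proportional response with money converges in Fisher markets with CES utilities \cite{Zhang,CCT18}. Cheung, Cole and Tao \cite{CCT25} extended it to gross substitutes by making bids proportional to $z_j\partial_ju(z)$, and our update uses the same weights. The supply of goods is fixed in those models. The value $\sigma=1/2$ also bounds the range in which the convex programs of \cite{CMPV} describe the equilibria of CES exchange economies.

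Ostroy and Starr \cite{OS} showed that decentralized bilateral trade cannot in general implement a given equilibrium allocation in one round of meetings, while trade with money can. Other accounts treat money as memory \cite{Kocherlakota} or as the least complex exchange mechanism \cite{DSS}. Theorem~\ref{thm:rules} is in this tradition, but it concerns an infinite horizon and identifies the growth that is lost. Its proof compares two markets that a player cannot tell apart, as Hart and Mas-Colell \cite{HM} do for uncoupled dynamics in games. It also uses Radner's value-loss argument for turnpike theorems \cite{Radner}.

Convergence of monotone homogeneous systems to balanced growth goes back to Solow and Samuelson \cite{SS}. Theorem~\ref{thm:conv} applies this theory, with the existence theorem of \cite{GG}, to the flows on the edges. That theory does not cover complements, for which the dynamic is not monotone.

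Optimal allocation in Cobb--Douglas networks is classical \cite{LP}, and Baqaee and Farhi \cite{BF} measure the losses from given distortions in production networks. Bonart et al.\ \cite{BBLT} find endogenous volatility in a network of firms that use prices. For reversibility and entropy production of Markov chains, see \cite{Kelly,Schnakenberg}.

\section{Tit-for-Tat Dynamics}\label{sec:tft}

We first show that a planner allocates goods by the time reversal of the share matrix. Tit-for-tat uses the share matrix itself, and this difference is the source of its loss.

\begin{lemma}\label{lem:prices}
Let $(\bar x,\bar y,g)$ be a balanced path whose share matrix $S$ has stationary distribution $\pi$.
\begin{itemize}
\item[(a)] If $\bar y=\widehat S$, then $g=g^*$, and the prices $q_i=\pi_i/\bar x_i$ satisfy
\begin{equation}\label{eq:support}
q_i\,p_i(z)\le g\sum_{j\in N_i}q_jz_j\qquad\text{for all }z\ge0.
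\end{equation}
If $p_i$ is CES or has increasing contributions, equality holds only for multiples of $\bar w_i$.
\item[(b)] If $\bar y\ne\widehat S$, then $g<g^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have
\begin{equation}\label{eq:marginal}
\partial_jp_i(\bar w_i)=\frac{S_{i,j}\,g\bar x_i}{\widehat S_{j,i}\,\bar x_j}=\frac{g\,q_j}{q_i}.
\end{equation}
Concavity and homogeneity give $p_i(z)\le\nabla p_i(\bar w_i)\cdot z$, which is \eqref{eq:support}. Summing over the players shows that $q\cdot x(t+1)\le g\,q\cdot x(t)$ for any fractions. Hence $g^*=g$.

If equality holds at $z$, then by superadditivity it holds at the positive bundle $u=z+\bar w_i$. This forces $\nabla p_i(u)=\nabla p_i(\bar w_i)$. For CES production, $\partial_jp_i(u)$ is a constant times $(p_i(u)/u_j)^{1-\rho}$, so $u$ is proportional to $\bar w_i$. For increasing contributions, rescale $u$ so that $u\ge\bar w_i$ with equality in some coordinate $j$. The gradient is unchanged, so $R_{i,j}(u)=R_{i,j}(\bar w_i)$ and therefore $u=\bar w_i$.

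(b) Let $b_i=\sum_jS_{i,j}(\widehat S_{j,i}/\bar y_{j,i}-1)$. Then
\[
\bar b:=\pi\cdot b=\sum_j\pi_j\sum_{i\in N_j}\frac{(\widehat S_{j,i}-\bar y_{j,i})^2}{\bar y_{j,i}}>0.
\]
Since $S$ is irreducible, some vector $\zeta$ satisfies $\zeta-S\zeta=b-\bar b\one$. Replace the fractions by $(1-\delta)\bar y+\delta\widehat S$ and the fortunes by $\bar x_je^{\delta\zeta_j}$. At $\delta=0$, the logarithm of the ratio of player $i$'s output to its fortune has derivative $b_i+(S\zeta)_i-\zeta_i=\bar b$. For small $\delta>0$, all these ratios therefore exceed some $g'>g$. By monotonicity and homogeneity, repeating these fractions gives $g^*\ge g'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The flows satisfy $w(t+1)=T(w(t))$, where
\[
T:\R_{>0}^E\to\R_{>0}^E,\qquad T(w)_{j,i}=R_{i,j}(w_i).
\]
This map is continuous, order-preserving and homogeneous of degree one. Its positive eigenvectors correspond to barter paths, through $\bar x_i=\sum_j\bar w_{j,i}$.

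We use the theorem of Gaubert and Gunawardena \cite{GG}. Given an order-preserving homogeneous self-map of the positive orthant, draw an arc from index $k$ to index $\ell$ if output $k$ tends to infinity with input $\ell$, the other inputs being fixed at $1$. If this digraph is strongly connected, then the map has a positive eigenvector.

For $T$, the arcs are $(j,i)\to(i,k)$, and any two elements of $E$ are joined by a walk of length exactly $m+1$. So $T(\bar w)=g\bar w$ for some $\bar w>0$. Also, $T^{m+1}$ is strictly increasing in every input and every output coordinate.

Consider the ratios $w_e(t)/(g^t\bar w_e)$ for $e\in E$. Their maximum is nonincreasing, and their minimum is nondecreasing with some limit $a>0$. Every limit point $u$ of $w(t)/g^t$ thus has $\min_eu_e/\bar w_e=a$. If $u\ne a\bar w$, then the limit point $T^{m+1}(u)/g^{m+1}$ exceeds $a\bar w$ in every coordinate, which is impossible. Hence $w(t)/g^t\to a\bar w$.

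This proves convergence, and also uniqueness, since every barter path is a trajectory. By Lemma~\ref{lem:prices}, $g=g^*$ exactly when this unique path is a von Neumann path.
\end{proof}

We now compute both paths for CES production with $\sigma\ne1$. Here a triple $(\bar x,\bar y,g)$ is a balanced path with a given stochastic share matrix $S$ if and only if
\begin{equation}\label{eq:ces}
S_{i,j}=\Bigl(\frac{v_{i,j}\,\bar y_{j,i}\,\bar x_j}{g\,\bar x_i}\Bigr)^{\rho}\qquad\text{on }E.
\end{equation}
Indeed, summing \eqref{eq:ces} over $j$ gives $p_i(\bar w_i)=g\bar x_i$.

\begin{lemma}\label{lem:planner}
A CES market with $\sigma\ne1$ has a unique von Neumann path. Its share matrix is
\begin{equation}\label{eq:P}
P_{i,j}=\Bigl(\frac{v_{i,j}\,q_i}{g^*q_j}\Bigr)^{\sigma-1},
\end{equation}
and $(g^*)^{\sigma-1}=\lmax[v_{i,j}^{\sigma-1}]$. The market is reversible if and only if $\prod_{(i,j)\in C}v_{i,j}=\prod_{(i,j)\in C}v_{j,i}$ for every oriented long cycle $C$.
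\end{lemma}

\begin{proof}
For CES production, $\partial_jp_i=v_{i,j}\,s_{i,j}^{1/(1-\sigma)}$. So \eqref{eq:marginal} implies \eqref{eq:P} on any von Neumann path. The matrix \eqref{eq:P} is stochastic exactly when $(q_j^{1-\sigma})_j$ is a Perron vector of $[v_{i,j}^{\sigma-1}]$ with root $(g^*)^{\sigma-1}$. This determines the path.

Conversely, define $q$, the growth factor and $P$ from this Perron pair, and let $\pi$ be stationary for $P$. With $\bar x_i=\pi_i/q_i$ and $\bar y=\widehat P$, the right side of \eqref{eq:ces} is $(P_{i,j}^{1+1/(\sigma-1)})^\rho=P_{i,j}$. So the path exists.

The market is reversible exactly when $P=\widehat P$. By Kolmogorov's criterion \cite{Kelly}, this holds exactly when the product of the entries of $P$ around each cycle is the same in both directions. By \eqref{eq:P}, that is the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
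We consider two cases.

\smallskip\noindent\textbf{Case 1:} $\sigma\ne1$. By \eqref{eq:ces}, a fraction matrix $Q$ gives a barter path $(\bar x,Q,g)$ exactly when
\[
\log Q_{i,j}-\rho\log Q_{j,i}=\rho\log\frac{v_{i,j}\,\bar x_j}{g\,\bar x_i}\qquad\text{on }E.
\]
Since $|\rho|<1$, we get an equivalent system by adding $\rho$ times the equation for $(j,i)$ to the equation for $(i,j)$. Using $\theta=1/(1+\rho)$ and $\sigma-1=\rho/(1-\rho)$, this system reads
\[
Q_{i,j}=\frac{B_{i,j}\,\bar x_j^{1-\theta}}{g^{\sigma-1}\,\bar x_i^{1-\theta}},\qquad\text{where }B_{i,j}=\bigl(v_{i,j}^\theta v_{j,i}^{1-\theta}\bigr)^{\sigma-1}.
\]
The right side is stochastic exactly when $(\bar x_j^{1-\theta})_j$ is a Perron vector of $B$ and $g^{\sigma-1}=\lmax(B)$. As $\theta\ne1$, the barter path exists and is unique.

By \eqref{eq:P}, the matrix $[P_{i,j}^\theta\widehat P_{i,j}^{\,1-\theta}]$ is diagonally similar to $(g^*)^{1-\sigma}B$. Therefore
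\[
(\theta-1)\,D_\theta(P\|\widehat P)=(\sigma-1)\log(g/g^*).
\]
Substituting $\theta-1=(1-\sigma)/(2\sigma-1)$ gives the formula.

\smallskip\noindent\textbf{Case 2:} $\sigma=1$. The share matrix is always the matrix $P$ of exponents. For given $\bar y$, the balance equations are $(I-P)\log\bar x=f-(\log g)\one$, where $f_i=\log A_i+\sum_jP_{i,j}\log\bar y_{j,i}$. They have a solution, unique up to scaling, exactly when $\log g=\pi\cdot f$. Comparing $\bar y=\widehat P$ with $\bar y=P$ gives
\[
\log\frac{g^*}{g}=\sum_{(i,j)\in E}\pi_iP_{i,j}\log\frac{\pi_iP_{i,j}}{\pi_jP_{j,i}}=D_1(P\|\widehat P).\qedhere
\]
\end{proof}

We will also need to build a market around a prescribed path. Given any $\sigma$, any fraction matrix $Q$, and any positive $\bar x$ and $g$, the CES market
\begin{equation}\label{eq:calibrate}
p_i(z)=g\,\bar x_i\Bigl(\sum_{j\in N_i}Q_{i,j}\Bigl(\frac{z_j}{Q_{j,i}\,\bar x_j}\Bigr)^{\rho}\Bigr)^{1/\rho}
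\end{equation}
has $(\bar x,Q,g)$ as a barter path. For $\rho=0$, the power mean is read as a geometric mean. A CES function of known elasticity is determined by its value and shares at one bundle. So every CES market with this barter path has the form \eqref{eq:calibrate}.

\section{General Barter Rules}\label{sec:rules}

The idea behind Theorem~\ref{thm:rules} is that a barter path looks optimal to each player. What the player observes is also what it would observe on the optimal path of some reversible market.

Fix a class $\mathcal C$ as in the theorem, a player $i$, and a function $p_i$ allowed in $\mathcal C$. Fix also a positive bundle $z\in\R^{N_i}$. If $i$ has a self loop, we require $z_i=s_{i,i}(z)$.

\begin{lemma}\label{lem:twin}
There is a market $\mathcal M\in\mathcal C$ in which player $i$ has the function $p_i$, with a path $(\bar x,Q,g)$ that is both a barter path and a von Neumann path, such that $\bar x_i=1$, $\bar w_i=z$, $Q_i=s_i(z)$ and $g=p_i(z)$.
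\end{lemma}

\begin{proof}
Give each edge $\{i,j\}$ the weight $s_{i,j}(z)$ and every other edge the weight $1$. Let $Q$ be the random walk with these weights. Then $Q=\widehat Q$ and $Q_i=s_i(z)$. Set $\bar x_j=z_j/Q_{j,i}$ for $j\in N_i\setminus\{i\}$, and $\bar x_j=1$ otherwise, so that $\bar w_i=z$. Define the other production functions by \eqref{eq:calibrate} with $g=p_i(z)$. Use the given elasticity if $\mathcal C$ is a CES class, and $\sigma=1$ otherwise.
\end{proof}

The next two lemmas concern this market $\mathcal M$. A \emph{$\kappa$-run} is a trajectory with arbitrary fractions in which
\[
p_j(w_j(t))\le x_j(t+1)\le(1+\kappa)\,p_j(w_j(t))\qquad\text{for all }j,t.
\]
With the prices of Lemma~\ref{lem:prices}, let $V(t)=g^{-t}\,q\cdot x(t)$. By \eqref{eq:support}, $V(t+1)\le(1+\kappa)V(t)$. Call round $t$ \emph{$\delta$-close} if $x_i(t)>0$ and the pair $(o_i(t),y_i(t))$ is at distance less than $\delta$ from $(z,s_i(z))$ in the maximum norm.

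\begin{lemma}\label{lem:turnpike}
For each $\delta>0$ there is an integer $H\ge2$ with the following property. In every $H^{-2}$-run, if round $t$ is not $\delta$-close, then $V(t+H)\le(1-1/H)\,V(t)$.
\end{lemma}

\begin{proof}
Suppose not. After shifting time and rescaling, for each $H$ there is an $H^{-2}$-run with $V(0)=1$ and $V(H)>1-1/H$ whose round $0$ is not $\delta$-close. For $t\le H$, this run satisfies
\[
(1-1/H)(1+H^{-2})^{-H}\le V(t)\le(1+H^{-2})^{H}.
\]
Both bounds tend to $1$. A diagonal subsequence of these runs therefore converges to a $0$-run with $V(t)=1$ for all $t$.

In the limit run, \eqref{eq:support} is tight for every player and round. By Lemma~\ref{lem:prices}, $w_j(t)=a_j(t)g^t\bar w_j$ with $a_j(t)\ge0$, and so $x_j(t+1)=a_j(t)g^{t+1}\bar x_j$. In particular $\pi\cdot a(t)=V(t+1)=1$, and the vectors $a(t)$ are bounded.

The identity $x_j(t+1)=\sum_kw_{k,j}(t+1)$ becomes $a(t)=Q\,a(t+1)$. Thus $a(0)=Q^ta(t)$. Since $Q^t\to\one\pi^\top$, we get $a(0)=\one$. So $w(0)=\bar w$ in the limit run, and round $0$ is $\delta$-close far enough along the subsequence. This is a contradiction.
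\end{proof}

Say that the rule of player $i$ \emph{settles at $z$} if it has a memory state with the following property. Started there and fed the observation $z$ in every round, the player almost surely uses the fractions $s_i(z)$ in every round.

\begin{lemma}\label{lem:settle}
Suppose the rule of player $i$ does not settle at $z$. Then there is $\kappa>0$ such that $\limsup_tX(t)^{1/t}<g$ almost surely in every $\kappa$-run in which $i$ follows this rule and the other players follow any barter rules.
\end{lemma}

\begin{proof}
For $\mu\in M_i$ and $k\ge1$, define an event $A_k(\mu)$ on the first $k$ seeds as follows. For every starting state at distance less than $1/k$ from $\mu$, and all positive observations at distance less than $1/k$ from $z$, the fractions of $i$ differ from $s_i(z)$ by at least $1/k$ in one of the rounds $0,\dots,k$. By continuity, it suffices to test a countable dense set of states and observations, so this event is measurable.

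Started at $\mu$ and fed exactly $z$, the player deviates from $s_i(z)$ with positive probability. By continuity, every seed sequence on which it deviates belongs to some $A_k(\mu)$. So $A_{k(\mu)}(\mu)$ has positive probability for some $k(\mu)$.

Finitely many of the open balls of radius $1/k(\mu)$ around the states $\mu$ cover $M_i$. Let $k$ be the largest of the corresponding integers and $\alpha>0$ the smallest of the corresponding probabilities. Let $\delta=\min\{1/k,\min_jz_j\}$. Then, conditionally on the seeds before any round $t$, with probability at least $\alpha$ one of the rounds $t,\dots,t+k$ is not $\delta$-close.

Take $H$ from Lemma~\ref{lem:turnpike}, let $\kappa\le H^{-2}$, and split time into blocks of length $k+H$. Each block multiplies $V$ by at most $(1+\kappa)^{k+H}$. With conditional probability at least $\alpha$, it multiplies $V$ by at most $(1-1/H)(1+\kappa)^{k+H}$. The strong law for bounded martingale differences gives, almost surely,
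\[
\limsup_tV(t)^{1/t}\le(1+\kappa)(1-1/H)^{\alpha/(k+H)}.
\]
The right side is less than $1$ when $\kappa$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
Consider a market of $\mathcal C$ with a barter path $(\bar x,Q,g)$. On this path, player $i$ observes $z^{(i)}=\bar w_i/\bar x_i$. We have $s_i(z^{(i)})=Q_i$ and $p_i(z^{(i)})=g$. If $i$ has a self loop, then $z^{(i)}_i=Q_{i,i}$. So Lemma~\ref{lem:twin} applies, and gives a reversible market $\mathcal M_i\in\mathcal C$ with optimal factor $g$. Player $i$ uses the same rule in both markets.

Suppose every player $i$ settles at $z^{(i)}$. Start the original market with fortunes $\bar x$ and with the corresponding memory states. By induction on $t$, almost surely each player $i$ uses $Q_i$ and observes $z^{(i)}$ in every round. The market then follows the barter path.

(a) If some player $i$ did not settle, Lemma~\ref{lem:settle} would contradict efficiency in $\mathcal M_i$.

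(b) Since $G$ has a long cycle, some fraction matrix $Q$ violates Kolmogorov's criterion. Use the market \eqref{eq:calibrate} for this $Q$ with $\bar x=\one$ and $g=1$, taking $\sigma=1$ in the case of increasing contributions. It has $g^*>1$ by Lemma~\ref{lem:prices}(b). If all players settle, then the fortunes stay constant from some initial configuration, and the rule is not universal.

If some player $i$ does not settle, take $\kappa$ from Lemma~\ref{lem:settle}. In $\mathcal M_i$, multiply every production function except $p_i$ by $1+\kappa$. The new market is in $\mathcal C$. Starting on the path of $\mathcal M_i$ and keeping its fractions raises all fortunes strictly within two rounds, so the new market has $g^*>1$. Its trajectories are $\kappa$-runs of $\mathcal M_i$, so under the rule $X(t)\to0$ almost surely. Again the rule is not universal.
\end{proof}

\begin{remark}[Rules without memory]
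Suppose $G$ has no self loops and $y_i(t+1)=f_i(o_i(t))$ for continuous functions $f_i$. Then Lemma~\ref{lem:twin} applies to every positive $z$, and settling at $z$ implies $f_i(z)=s_i(z)$. So any rule of this form that is efficient in all reversible markets of $\mathcal C$ is tit-for-tat itself.
\end{remark}

\begin{remark}[Money]\label{rem:money}
For comparison, the potential argument of \cite{BMN} carries over to CES markets with $\sigma\ge1$. In proportional response, player $i$ bids $b_{i,j}(t)>0$ on good $j$, and
\[
B_j(t+1)=\sum_kb_{k,j}(t),\qquad w_{i,j}(t)=\frac{b_{i,j}(t)\,x_j(t)}{B_j(t+1)},\qquad b_{i,j}(t+1)=B_i(t+1)\,s_{i,j}(w_i(t)).
\]
Let $P$, $\pi$ and $\bar w$ belong to the von Neumann path. The weights $\pi_iP_{i,j}$ form a circulation, so the potential $\sum_E\pi_iP_{i,j}\log(b_{i,j}(t)x_j(t))$ changes in round $t$ by $\sum_E\pi_iP_{i,j}\log\partial_jp_i(w_i(t))$. A power mean of order $\rho\ge0$ is at least the geometric mean, so this change is smallest at $w=\bar w$. There it equals $\log g^*$ by \eqref{eq:marginal}. The bids are bounded, and hence $X(t)=\Omega((g^*)^t)$ from every positive start.
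\end{remark}

\section{Damped Tit-for-Tat Dynamics}\label{sec:damped}

Consider a CES market with a barter path $(\bar x,Q,g)$. We measure the distance from this path by
\[
\xi_i(t)=\log\frac{x_i(t)}{g^t\bar x_i},\qquad \eta_{i,j}(t)=\log\frac{y_{i,j}(t)}{Q_{i,j}}.
\]
We omit the argument $t$ and use a prime for time $t+1$; in particular $\epsilon=\epsilon_t$. Write $|u|$ for the maximum norm and $\|u\|=\max u-\min u$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. Define
\[
F(u)_i=\log\sum_jQ_{i,j}e^{u_j},\qquad L(u)=F(u)-u,\qquad W(u)=\sum_{k\ge0}\|F^k(u)\|.
\]
The map $F$ is order-preserving, has convex coordinates, fixes $0$, and commutes with adding a scalar. It is therefore nonexpansive in $\|\cdot\|$.

The first lemma splits the dynamic into an autonomous linear recursion on the edges and a nonlinear recursion on the players.

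\begin{lemma}\label{lem:reduce}
Let $\rho\ne0$, and write $\eta_{i,j}(0)=c_{i,j}(0)+\beta_j(0)-\alpha_i(0)$ in any way. Then $\eta_{i,j}=c_{i,j}+\beta_j-\alpha_i$ in every round, where
\[
\alpha_i=\log\sum_jQ_{i,j}e^{c_{i,j}+\beta_j},\qquad \gamma=\rho(\xi-\alpha),
\]
\[
c'=(1-\epsilon)c+\epsilon\rho\,c^\top,\qquad \beta'=(1-\epsilon)\beta+\epsilon\gamma.
\]
Moreover,
\begin{equation}\label{eq:gamma}
\bigl|\gamma'-F(\gamma)+\rho F(\beta')-\rho\beta\bigr|\le|\rho|\,\bigl(|c|+|c'|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The formula for $\alpha_i$ is forced by $\sum_jy_{i,j}=1$. By \eqref{eq:calibrate},
\begin{equation}\label{eq:xi}
e^{\rho\xi_i'}=\sum_jQ_{i,j}\,e^{\rho(\eta_{j,i}+\xi_j)}=e^{\rho\beta_i}\sum_jQ_{i,j}\,e^{\rho c_{j,i}+\gamma_j},
\end{equation}
and the shares of player $i$ are proportional to the terms of this sum. By \eqref{eq:damped}, $\eta'_{i,j}$ equals $(1-\epsilon)(c_{i,j}+\beta_j)+\epsilon(\rho c_{j,i}+\gamma_j)$ plus a function of $i$. This proves the decomposition by induction. Inequality \eqref{eq:gamma} follows from $|\rho\xi'-\rho\beta-F(\gamma)|\le|\rho||c|$ and $|\alpha'-F(\beta')|\le|c'|$.
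\end{proof}

To control $\beta$ and $\gamma$, we use a potential with three parts. The term $\max L(\beta)$ measures how far $\beta$ is from being constant, and $W(\gamma)$ does the same for $\gamma$. A correction $\epsilon d$ absorbs the round-to-round fluctuations of $\gamma$. Let
\[
\rho_\pm=\max\{\pm\rho,0\},\qquad b=1-\rho_+>0,\qquad \psi=\gamma-\rho_+\beta,\qquad d=\max\psi-\psi\ge0.
\]

\begin{lemma}\label{lem:potential}
There are $K,\epsilon_0>0$, depending only on $Q$ and $\rho$, such that
\[
\Phi=\max\bigl(L(\beta)+\epsilon d\bigr)+\frac{b\epsilon}{2K}\,W(\gamma)
\]
satisfies $\|\beta\|\le K\Phi$ and $\|\gamma\|\le2K\Phi/(b\epsilon)$. Whenever $\epsilon'\le\epsilon\le\epsilon_0$ and $|c'|\le|c|$, we also have
\[
\Phi'\le(1-b\epsilon/4)\,\Phi+2K\epsilon\,|c|.
\]
\end{lemma}

The proof is in Appendix~\ref{app:damped}. For the collapse, we use the fact that with complements a shortage on one edge spreads to all players.

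\begin{lemma}\label{lem:shortage}
Suppose each player has a CES function with elasticity less than $1$, and let $\bar v=\max_Ev_{i,j}$. Then $X(t+1)\le\bar vX(t)$ and $X(t+m+1)\le n\,\bar v^{\,m+1}\min_Ew_{i,j}(t)$.
\end{lemma}

\begin{proof}
A CES function with negative exponent has $p_i(z)\le v_{i,j}z_j$ for every $j\in N_i$. Hence $x_i(t+1)\le\bar v\,w_{i,j}(t)\le\bar v\,x_j(t)$ for all $(i,j)\in E$. Summing the first inequality over $i$, with one neighbor chosen for each $i$, gives the first claim. For the second, apply it to the smallest flow $w_{i,j}(t)$, and then follow a walk of length $m$ from $i$ to each player.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) A barter path exists. For $\sigma>1/2$ this is Theorem~\ref{thm:price}. Otherwise $G$ has no long cycle, and the market is reversible by Lemma~\ref{lem:planner}. Uniqueness will follow from convergence.

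If $\sigma=1$, the shares always equal $Q$, so $\|\eta_i'\|=(1-\epsilon)\|\eta_i\|$ for each row $i$. Also $|\eta_i|\le\|\eta_i\|$, since $y_i$ and $Q_i$ are probability vectors. Thus $|\eta|$ is summable over time. As $|\xi'-Q\xi|\le|\eta|$ and $Q$ is primitive, $\xi$ converges to a constant vector.

Now let $\sigma\ne1$. We choose the initial decomposition in Lemma~\ref{lem:reduce} so that, for some $a>0$ and all small $\epsilon$,
\[
|c'|\le(1-a\epsilon)\,|c|.
\]
If $\sigma>1/2$, any decomposition works, with $a=1-|\rho|$. If $G$ has no long cycle, it is a tree with self loops, so the antisymmetric part of $\eta(0)$ has the form $\beta_j-\beta_i$. We take $c(0)$ to be the symmetric part. Then $c$ stays symmetric and $c'=(1-(1-\rho)\epsilon)c$, so $a=1-\rho$ works.

Decrease $\epsilon_0$ so that $a\epsilon_0\le1$. By Lemma~\ref{lem:potential}, once $\epsilon_t\le\epsilon_0$, each round multiplies $\Phi+(4K/a)|c|$ by at most $1-\epsilon_t\min\{b/4,a/2\}$. For both schedules, $|c|$, $\|\beta\|$ and $\|\gamma\|$ are therefore $\exp(-\Omega(\sqrt t))$. The same holds for
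\[
|\eta|\le2|c|+\|\beta\|\qquad\text{and}\qquad\|\xi\|\le2|c|+\|\beta\|+\|\gamma\|/|\rho|.
\]
By \eqref{eq:xi}, $|\xi'-\xi|\le|\eta|+\|\xi\|$, which is summable. So $\eta\to0$ and $\xi$ converges to a constant vector, as required.

\smallskip
(b) and (c). For an oriented long cycle $C$, let
\[
h(t)=\sum_{(i,j)\in C}\log\frac{y_{i,j}(t)}{y_{j,i}(t)},\qquad A=\sum_{(i,j)\in C}\log\frac{v_{i,j}}{v_{j,i}}.
\]
By \eqref{eq:damped}, $\log y'_{i,j}$ equals $(1-\epsilon)\log y_{i,j}+\epsilon\rho\log(v_{i,j}y_{j,i}x_j)$ plus a function of $i$. Terms that depend on only one player cancel around $C$, so
\[
h'=\bigl(1-\epsilon(1+\rho)\bigr)h+\epsilon\rho A.
\]
In case (b) we have $\rho<-1$. Each round multiplies $h-\rho A/(1+\rho)$ by $1+\epsilon_t|1+\rho|$, and this difference is nonzero for almost every initial configuration. In case (c) we have $\rho=-1$. By Lemma~\ref{lem:planner} we can choose $C$ with $A\ne0$, and then $h'=h-\epsilon A$. In both cases $|h(t)|\to\infty$, since $\sum_t\epsilon_t=\infty$.

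Some fraction on $C$, in one of the two directions, is at most $e^{-|h(t)|/n}$. Lemma~\ref{lem:shortage} gives
\[
X(t+m+1)\le n\,\bar v^{\,m+1}\,e^{-|h(t)|/n}\,X(t).
\]
Hence $X(t)^{1/t}\to0$. In case (b) with constant $\epsilon$, $|h(t)|$ grows geometrically. Together with $X(t)\le\bar v^{\,t}X(0)$, this gives the doubly exponential bound.
\end{proof}

\paragraph{Volatility without damping.} The next two statements describe the undamped dynamic with complements. They are proved in Appendix~\ref{app:undamped}. Stability refers to the flows up to a common scale.

\begin{proposition}\label{prop:ellipse}
Consider a CES market with $1/2<\sigma<1$ and barter path $(\bar x,Q,g)$. Let
\[
\mathcal E=\Bigl\{\nu\in\mathbb C:(\operatorname{Re}\nu)^2+\frac{(\operatorname{Im}\nu)^2}{(2\sigma-1)^2}<1\Bigr\}.
\]
Under Definition~\ref{def:tft}, the path is locally asymptotically stable if all eigenvalues of $Q$ other than $1$ lie in $\mathcal E$. It is unstable if some eigenvalue lies outside the closure of $\mathcal E$.
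\end{proposition}

For example, take the market \eqref{eq:calibrate} on a triangle with $Q_{i,i+1}=a$ and $Q_{i+1,i}=1-a$. The eigenvalues other than $1$ have real part $-1/2$ and imaginary parts $\pm\frac{\sqrt3}{2}(2a-1)$. So the path is unstable as soon as the share $a$ of the main supplier exceeds $\sigma$.

Without damping, collapse needs neither a long cycle nor a common elasticity.

\begin{proposition}\label{prop:volume}
Suppose each player $i$ has a CES function with its own elasticity $\sigma_i<1/2$. Then there is $\lambda>1$ such that, under Definition~\ref{def:tft} and from almost every initial configuration, $X(t)\le\exp(-\lambda^t)$ for all large $t$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\paragraph{When reciprocity is enough.} In the markets of Theorems~\ref{thm:conv} and~\ref{thm:price}, the barter path is inefficient only if the optimal flow of value has a net circulation around some cycle. If a CES market is organized as a tree with at least one self loop, the damped rule of Theorem~\ref{thm:threshold}(a) attains optimal growth at every elasticity. Adding one edge creates a long cycle, and for $\sigma<1/2$ the same rule then collapses from almost every start.

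\paragraph{Open questions.} Theorem~\ref{thm:rules} takes the worst case over initial memory states, and part (a) assumes exact efficiency in reversible markets. It leaves room for rules that rely on a coordinated start, on the absolute size of the fortunes, or on permanent experimentation at a small cost. How much of the price of barter can be recovered for a given amount of experimentation?

We also do not know whether Theorem~\ref{thm:threshold}(a) extends to unequal elasticities, or to the arithmetic damping of \cite{Branzei} with a small common weight. Finally, when the path in Proposition~\ref{prop:ellipse} is unstable, the long-run growth rate of the undamped dynamic remains to be determined.

\appendix

\section{Damped Tit-for-Tat}\label{app:damped}

We keep the notation of Section~\ref{sec:damped} and begin with two estimates that hold for all vectors, however large.

\begin{lemma}\label{lem:F}
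There is $K_0\ge1$, depending only on $Q$, such that for all $u,\tilde u\in\R^n$,
\[
\|u\|\le K_0\max L(u),\qquad |W(u)-W(\tilde u)|\le K_0\|u-\tilde u\|.
\]
Moreover, $\|u\|\le W(u)\le K_0\|u\|$ and $W(F(u))=W(u)-\|u\|$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $L(u)\ge Qu-u$. If $u$ is not constant, then $Qu-u$ is nonzero and has mean zero under the stationary distribution. Its maximum is thus positive. The first bound follows by homogeneity and by compactness of $\{u:\min u=0,\ \max u=1\}$.

Next, $F^m(u)=\log(Q^me^u)$, and the matrix $Q^m$ is positive. Birkhoff's theorem \cite{Birkhoff} says that a positive matrix strictly contracts Hilbert's projective metric. That is, $\|F^m(u)-F^m(\tilde u)\|\le\tau\|u-\tilde u\|$ for some $\tau<1$. Since $F$ is nonexpansive and fixes $0$, the function $W$ is finite and Lipschitz with constant $m/(1-\tau)$. The remaining claims follow from $W(0)=0$ and the definition of $W$.
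\end{proof}

\noindent\textbf{Lemma~\ref{lem:potential} (restated).} \emph{For suitable $K$ and $\epsilon_0$ depending only on $Q$ and $\rho$, we have $\|\beta\|\le K\Phi$ and $\|\gamma\|\le2K\Phi/(b\epsilon)$. If $\epsilon'\le\epsilon\le\epsilon_0$ and $|c'|\le|c|$, then $\Phi'\le(1-b\epsilon/4)\Phi+2K\epsilon|c|$.}

\begin{proof}
Let $Z=\max(L(\beta)+\epsilon d)$. Since $d\ge0$, Lemma~\ref{lem:F} gives
\begin{equation}\label{eq:Z}
Z\ge\max L(\beta)\ge\|\beta\|/K_0.
\end{equation}
Together with $W(\gamma)\ge\|\gamma\|$, this proves the first two bounds for any $K\ge K_0$. Below, the constants in $O(\cdot)$ depend only on $Q$ and $\rho$, and we assume $\epsilon(1-\rho)\le1$.

\smallskip\noindent\textbf{Step 1: a bound on $L(\gamma)$.} Define the remainder $r$ by
\begin{equation}\label{eq:psi}
\psi'=\psi+L(\gamma)-\rho L(\beta)+r.
\end{equation}
By \eqref{eq:gamma}, $r=-\rho\,(F(\beta')-F(\beta))-\rho_+(\beta'-\beta)+O(|c|)$. Since $\beta'-\beta=\epsilon(\gamma-\beta)$ and $F$ is nonexpansive, \eqref{eq:Z} gives
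\begin{equation}\label{eq:r}
\|r\|=O\bigl(\epsilon Z+\epsilon\|\gamma\|+|c|\bigr).
\end{equation}
We claim that
\[
\psi+L(\gamma)-\rho L(\beta)\le\max\psi+\rho_-\max L(\beta).
\]
If $\rho<0$, then $\psi=\gamma$ and the left side is $F(\gamma)+\rho_-L(\beta)$. The claim follows from $F(\gamma)\le\max\gamma$. If $0<\rho<1$, the left side is $F(\gamma)-\rho F(\beta)$. In this case $\gamma\le\rho\beta+\max\psi$, so monotonicity and convexity give $F(\gamma)\le F(\rho\beta)+\max\psi\le\rho F(\beta)+\max\psi$.

By the claim, $\max\psi'-\max\psi\le\rho_-\max L(\beta)+\max r$. Substituting $\psi'-\psi=d-d'+\max\psi'-\max\psi$ in \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:Lgamma}
L(\gamma)\le d-d'+\rho L(\beta)+\rho_-\max L(\beta)+\|r\|.
\end{equation}

\smallskip\noindent\textbf{Step 2: the change in $Z$.} By convexity, $L(\beta')\le(1-\epsilon)L(\beta)+\epsilon L(\gamma)$. Inserting \eqref{eq:Lgamma} gives
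\[
L(\beta')+\epsilon d'\le\bigl(1-\epsilon(1-\rho)\bigr)\bigl(L(\beta)+\epsilon d\bigr)+\epsilon\rho_-\max L(\beta)+\epsilon^2(1-\rho)\,d+\epsilon\|r\|.
\]
The maximum of the left side is at least $Z'$, because $\epsilon'\le\epsilon$ and $d'\ge0$. On the right side we use $\max L(\beta)\le Z$, the identity $1-\rho-\rho_-=b$, the bound $d\le\|\psi\|=O(Z+\|\gamma\|)$, and \eqref{eq:r}. For a large enough $K$, this yields
\begin{equation}\label{eq:Zstep}
Z'\le(1-b\epsilon)Z+K\epsilon^2\bigl(Z+\|\gamma\|\bigr)+K\epsilon|c|.
\end{equation}

\smallskip\noindent\textbf{Step 3: the change in $W$.} By \eqref{eq:gamma} and \eqref{eq:Z},
\[
\|\gamma'-F(\gamma)\|\le|\rho|\bigl(\|\beta\|+\|\beta'\|\bigr)+O(|c|)=O\bigl(Z+\epsilon\|\gamma\|+|c|\bigr).
\]
For a large enough $K$, Lemma~\ref{lem:F} then gives
\begin{equation}\label{eq:Wstep}
W(\gamma')\le W(\gamma)-\|\gamma\|+K\bigl(Z+\epsilon\|\gamma\|+|c|\bigr).
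\end{equation}

\smallskip\noindent\textbf{Step 4: the change in $\Phi$.} Fix $K\ge K_0$ for which \eqref{eq:Zstep} and \eqref{eq:Wstep} hold. Add $b\epsilon/(2K)$ times \eqref{eq:Wstep} to \eqref{eq:Zstep}. Since $\epsilon'\le\epsilon$ and $b\le1\le K$,
\[
\Phi'\le\Phi-\epsilon\Bigl(\frac b2-K\epsilon\Bigr)Z-\epsilon\Bigl(\frac{b}{2K}-2K\epsilon\Bigr)\|\gamma\|+2K\epsilon|c|.
\]
Let $\epsilon_0=\min\{b/(8K^2),\,1/(1-\rho)\}$. For $\epsilon\le\epsilon_0$, the two subtracted terms add up to at least $\frac{b\epsilon}{4}(Z+\|\gamma\|/K)$. Since $W(\gamma)\le K\|\gamma\|$, we also have $\Phi\le Z+\frac{b\epsilon}{2}\|\gamma\|\le Z+\|\gamma\|/K$. The required inequality follows.
\end{proof}

\section{Volatility without Damping}\label{app:undamped}

Suppose player $i$ has a CES function with exponent $\rho_i\ne0$. In the coordinates $u=\log w$, Definition~\ref{def:tft} iterates the smooth map
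\[
\mathcal T(u)_{j,i}=\rho_i\,(u_{i,j}+\log v_{i,j})+(1-\rho_i)\log p_i(e^{u_i}).
\]
Its Jacobian is block diagonal, with blocks $\rho_iI+(1-\rho_i)\one s_i^\top$, followed by the permutation $(i,j)\mapsto(j,i)$. The map commutes with adding a scalar, so it acts on the quotient $\R^E/\R\one$.

\begin{proof}[Proof of Proposition~\ref{prop:ellipse}]
Here $\rho_i=\rho\in(-1,0)$. The linearization at the barter path is
\[
u_{j,i}(t+1)=\rho\,u_{i,j}(t)+(1-\rho)\,\zeta_i(t),\qquad\text{where }\zeta_i=\sum_kQ_{i,k}u_{i,k}.
\]
Applying it twice and averaging with the weights $Q_{i,j}$ gives
\[
\zeta(t+2)=(1-\rho)\,Q\,\zeta(t+1)+\rho\,\zeta(t).
\]
The characteristic roots of this recursion solve $\lambda^2-(1-\rho)\nu\lambda-\rho=0$, where $\nu$ ranges over the eigenvalues of $Q$. Equivalently,
\[
\nu=\frac{\lambda+|\rho|/\lambda}{1+|\rho|}.
\]
As for other two-step iterations \cite{Manteuffel}, this map sends circles to ellipses. The circle $|\lambda|=R\ge1$ goes to the ellipse with semi-axes $(R\pm|\rho|/R)/(1+|\rho|)$. Both semi-axes increase with $R$, and at $R=1$ they equal $1$ and $2\sigma-1$. So both roots lie in the open unit disk when $\nu\in\mathcal E$, and one lies outside the closed unit disk when $\nu\notin\overline{\mathcal E}$.

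The simple eigenvalue $\nu=1$ gives the roots $1$ and $|\rho|$. If all other eigenvalues lie in $\mathcal E$, then $\zeta(t)$ converges to a constant vector. Since $|\rho|<1$, so does $u(t)$. The linearization on the quotient thus has spectral radius less than $1$, which proves stability.

If instead $Q\zeta=\nu\zeta$ with $\zeta\ne0$, and $\lambda$ is a root with $|\lambda|>1$, set
\[
u_{i,j}=\frac{(1-\rho)(\rho\,\zeta_i+\lambda\,\zeta_j)}{\lambda^2-\rho^2}.
\]
Then $\sum_jQ_{i,j}u_{i,j}=\zeta_i$ and $\lambda u_{j,i}=\rho u_{i,j}+(1-\rho)\zeta_i$. So $\lambda$ is an eigenvalue of the linearization. It persists on the quotient because $\lambda\ne1$, and the path is unstable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
The map $\mathcal T$ is injective. Indeed, the outgoing flows of a player determine its output and its shares, and these determine its inputs through $v_{i,j}w_{i,j}=p_i\,s_{i,j}^{1/\rho_i}$. It is therefore also injective on the quotient.

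The $i$th block of the Jacobian has the eigenvalue $1$ once and the eigenvalue $\rho_i<-1$ with multiplicity $|N_i|-1$. Passing to the quotient removes an eigenvalue $1$ of the Jacobian. So on the quotient, $\mathcal T$ multiplies volumes by the constant $J=\prod_i|\rho_i|^{|N_i|-1}$. Some player has at least two neighbors, so $J>1$.

Choose $\lambda_0>1$ with $\lambda_0^{|E|-1}<J$. In the quotient, the set $\{u:\|\mathcal T^t(u)\|\le\lambda_0^t\}$ has volume $O(\lambda_0^{t(|E|-1)}J^{-t})$, which is summable in $t$. By the Borel--Cantelli lemma, almost every trajectory eventually satisfies
\[
\min_Ew_{i,j}(t)\le\exp(-\lambda_0^t)\,X(t).
\]
Lemma~\ref{lem:shortage} now gives $X(t+m+1)\le n\,\bar v^{\,t+m+1}X(0)\exp(-\lambda_0^t)$. The claim follows for any $\lambda\in(1,\lambda_0)$.
\end{proof}

\end{document}
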